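\documentclass[12pt]{article}
\usepackage{amsmath,amsthm,amsfonts,amssymb}

\newtheorem{lem}{Lemma}[section]
\newtheorem{thm}{Theorem}[section]
\newtheorem{cor}{Corollary}[section]
\newtheorem{rem}{Remark}[section]
\numberwithin{equation}{section}
\DeclareMathOperator{\diag}{diag}
\DeclareMathOperator{\cond}{cond}
\DeclareMathOperator{\arsinh}{arsinh}
\newcommand{\la}{\langle}
\newcommand{\ra}{\rangle}
\newcommand{\eps}{\varepsilon}

\begin{document}

\begin{center}
{\bf The Order of the Critical Damping for Inexact Uzawa Algorithms\\
with Variable Relaxation Parameters}
\end{center}
\begin{center}
Claude\\
Autonomous unpublished manuscript
\end{center}

\begin{abstract}
We determine, up to absolute constants, how strongly the multiplier step of an inexact Uzawa algorithm must be damped when the first block is treated by an exact line search or by truncated conjugate gradients. Consider the algorithm of Hu--Zou and Ito--Xiang--Zou for symmetric generalized saddle-point systems, with a constant damping factor $\theta$ and a preconditioner satisfying $\hat A\le A\le\kappa\hat A$. It converges if $\theta<2/\kappa$. We prove that this order cannot be improved. Whenever $C/\kappa\le\theta\le2$, with $C$ an absolute constant, the algorithm diverges exponentially on a system with eleven unknowns and an exact Schur complement preconditioner, and on all nearby systems. With $k$ preconditioned conjugate gradient steps per iteration, the critical constant damping has order $\min\{1,k^2/\kappa\}$ for a fixed multiplier step, and the square of this order for the self-updating step. If the scaling $\hat A\le A$ is dropped, no positive function of the two current line-search parameters gives a multiplier step that always converges. The main construction is a parametric resonance driven by the zigzag of steepest descent.
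\end{abstract}

\section{Introduction}

This paper asks how much spectral information an inexact Uzawa iteration still needs when it chooses its own relaxation parameters. The system to be solved is the generalized saddle-point problem
\begin{equation}\label{saddle}
\begin{pmatrix}A&B\\B^t&-D\end{pmatrix}
\begin{pmatrix}x\\y\end{pmatrix}
=\begin{pmatrix}f\\g\end{pmatrix}.
\end{equation}
Here $A\in\mathbb R^{n\times n}$ is symmetric positive definite (spd), $B\in\mathbb R^{n\times m}$, and $D\in\mathbb R^{m\times m}$ is symmetric positive semi-definite. The Schur complement $S=B^tA^{-1}B+D$ is assumed to be spd. We denote by $\hat A$ and $\hat S$ spd preconditioners for $A$ and $S$, and put $H=B^t\hat A^{-1}B+D$.

Inexact Uzawa methods with fixed parameters have been analyzed in detail; see \cite{BPV,CW,EG,Notay,Zul}. They converge when the preconditioners are suitably scaled, and finding the scaling requires eigenvalue estimates. To avoid such estimates, Hu and Zou \cite{HZ01} proposed computing both parameters by line searches. Their method was developed further in \cite{HZ02,HZ06,SX}, and Ito, Xiang and Zou \cite{IXZ} studied it for general $D$ in the following form.

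\medskip
\noindent{\bf Algorithm 1} (two variable relaxation parameters).
\begin{enumerate}
\item Set $f_i=f-Ax_i-By_i$, $r_i=\hat A^{-1}f_i$ and $\omega_i=\la f_i,r_i\ra/\la Ar_i,r_i\ra$.
\item Set $x_{i+1}=x_i+\omega_ir_i$.
\item Set $g_i=B^tx_{i+1}-Dy_i-g$, $s_i=\hat S^{-1}g_i$ and $\hat\tau_i=\la g_i,s_i\ra/\la Hs_i,s_i\ra$.
\item Set $y_{i+1}=y_i+\tau_is_i$ with $\tau_i=\theta_i\hat\tau_i$.
\end{enumerate}
An update is skipped when its residual vanishes.

\medskip
The damping factor $\theta_i$ remains to be chosen, and spectral information enters through it. Under the scaling $\hat A\le A$, the choices covered by \cite{HZ01,IXZ} are $\theta_i=(1-\sqrt{1-\omega_i})/2$ or, unless $D$ dominates, a constant of order $1/\cond(\hat A^{-1}A)$. Yet in the elasticity experiments of \cite{IXZ} the algorithm converged for every damping factor tried between $0.01$ and $1$, even with the Jacobi preconditioner. Is the small damping needed by the algorithm, or only by its analysis?

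Earlier results point in both directions. For $D=0$, a fixed linear inner step with $A<\hat A$ and $S\le\hat S$ needs no damping, however poor $\hat A$ may be \cite{BPV}. The analyses of nonlinear inner solvers \cite{BPV,Cheng,HZ02,IXZ} rest on a bound $\delta<1$ for the relative inner error. For arbitrary solvers of this accuracy, damping of order $1-\delta$ is necessary, as the over-relaxed solver $(1+\delta)A^{-1}$ shows. But a line search removes that example at once. Moreover the preconditioner in Algorithm 1 is fixed, so one cannot select a bad inner error at every step, as Knyazev and Lashuk \cite{KL} do for variable preconditioning. We know of no published result that decides the question.

We show that the damping is needed. Let $\theta_i=\theta$ be constant, and let $C$ denote an absolute constant.
\begin{enumerate}
\item Under $\hat A\le A\le\kappa\hat A$, Algorithm 1 converges if $\theta<2/\kappa$. For every $\theta$ with $C/\kappa\le\theta\le2$ it diverges on some system with $n=9$, $m=2$, $D=0$ and $\hat S=S$. The divergence survives all small perturbations of the data (Theorem~\ref{thm:main}).
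\item For $D=0$, $\hat S=H$ and $\hat A\le A\le\kappa\hat A$, the best constant $\theta$ gives a worst-case convergence factor $1-\Theta(\kappa^{-2})$. Fixed relaxation parameters give $\sqrt{1-1/\kappa}$ or better on the same class (Corollary~\ref{cor:rate}). In the worst case, the line searches with constant damping therefore square the iteration count.
\item Let the first update consist of $k$ preconditioned conjugate gradient (PCG) steps, with $\cond(\hat A^{-1}A)\le\kappa$. The critical damping then has order $\min\{1,k^2/\kappa\}$ for a fixed multiplier step with $S\le\hat S$. It has order $\min\{1,k^2/\kappa\}^2$ for the self-updating step of \cite{HZ02,IXZ} (Theorem~\ref{thm:pcg}).
\end{enumerate}
We also prove that the scaling hypothesis cannot be traded for a better formula for $\theta_i$. Without $\hat A\le A$, every positive rule $\tau_i=\Phi(\omega_i,\hat\tau_i)$ diverges on some system (Theorem~\ref{thm:rule}).

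The convergence statements follow from a known type of estimate. The divergence statements are the contribution of this paper. They start from the classical zigzag of steepest descent \cite{Akaike,Forsythe}. The average step length in a zigzag depends on its angle, and a weak coupling to the multiplier turns this angle slowly. We arrange the coupling so that the average step length pumps a slow oscillation of $x$ and $y$, much as a swing is pumped. A failure of problem-independent multiplier damping is also known for three-block ADMM \cite{XW}, but there it occurs with exact block solves.

The following notation is used throughout.
\begin{center}
\begin{tabular}{lp{4.2in}}\hline
$|v|$, $|v|_M$ & the Euclidean norm, and $\la Mv,v\ra^{1/2}$\\
$\kappa$, $\alpha$ & an upper bound $\kappa>1$ for $\cond(\hat A^{-1}A)$, and $\alpha=(\kappa-1)/(\kappa+1)$\\
$e_i^x$, $e_i^y$ & the errors $x-x_i$ and $y-y_i$\\
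$\Psi_k(\xi)$ & the result of $k$ PCG steps for $Av=\xi$, started at zero\\
$\phi$, $w$ & the zigzag angle, and $w=w(\phi)=2/\cos^2\phi$\\
$\nu$ & the small frequency of the slow oscillation\\ \hline
\end{tabular}
\end{center}
An iteration \emph{diverges exponentially} if $|e_i^x|+|e_i^y|\ge c\mu^i$ for all $i$, with some $c>0$ and $\mu>1$. Since \eqref{saddle} is nonsingular, the error may be replaced here by the residual.

\section{Basic formulation}

\subsection{A sufficient condition for convergence}

The next lemma is a variant of \cite[Theorem 3.1]{IXZ} and uses the same norm. We give a direct proof.

\begin{lem}\label{lem:conv}
Consider $x_{i+1}=x_i+\Psi(f_i)$ and $y_{i+1}=y_i+\tau_is_i$, with $f_i,g_i,s_i$ as in Algorithm 1. Suppose that $0<\delta<1$, that $\inf_i\tau_i>0$, and that for all $\xi$ and $i$
\[
|A^{-1}\xi-\Psi(\xi)|_A\le\delta|A^{-1}\xi|_A,\qquad
\tau_i\la Ss_i,s_i\ra\le t\la g_i,s_i\ra .
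\]
If $t<2(1-\delta)/(1+\delta)$, the iteration converges linearly.
\end{lem}

\begin{proof}
Put $\tilde f_i=f_i-A\Psi(f_i)$, $\Delta_i=\tau_is_i$, and
\[
F_i=|f_i|_{A^{-1}},\qquad W_i=\la g_i,\Delta_i\ra,\qquad V_i=\delta F_i^2+|e_i^y|_S^2 .
\]
We have
\[
f_{i+1}=\tilde f_i-B\Delta_i,\qquad e_{i+1}^y=e_i^y-\Delta_i,\qquad
Se_i^y=g_i+B^tA^{-1}\tilde f_i .
\]
Also $|\tilde f_i|_{A^{-1}}\le\delta F_i$ and $|B\Delta_i|_{A^{-1}}^2\le|\Delta_i|_S^2\le tW_i$. Expanding the two squares in $V_{i+1}$ gives
\begin{equation}\label{energy}
V_{i+1}-V_i\le-\delta(1-\delta^2)F_i^2+2\delta(1+\delta)F_i\sqrt{tW_i}-\bigl(2-(1+\delta)t\bigr)W_i .
\end{equation}
This quadratic form in $(F_i,\sqrt{W_i})$ is negative definite when $(1+\delta)t<2(1-\delta)$. Furthermore $|e_i^y|_S\le|g_i|_{S^{-1}}+\delta F_i$, so
\begin{equation}\label{Vbound}
V_i\le3\delta F_i^2+2|g_i|_{S^{-1}}^2 .
\end{equation}
Since $W_i=\tau_i|g_i|_{\hat S^{-1}}^2$ and $\inf_i\tau_i>0$, each step removes a fixed fraction of $V_i$. Finally $Ae_i^x=f_i-Be_i^y$, so $V_i$ controls both errors.
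\end{proof}

The standard PCG estimate gives the accuracy $1/T_k\bigl(\frac{\kappa+1}{\kappa-1}\bigr)$, where $T_k$ is the Chebyshev polynomial. Because $T_k(1+t)\ge1+k^2t$ for $t\ge0$, we may use for $\Psi_k$ the value
\begin{equation}\label{delta}
\delta=\frac{\kappa-1}{\kappa-1+2k^2},\qquad\text{for which}\qquad
\frac{2(1-\delta)}{1+\delta}=\frac{2k^2}{\kappa-1+k^2}.
\end{equation}
The first update of Algorithm 1 is $\Psi_1(f_i)$, and then $\delta=\alpha$.

\subsection{The zigzag and its slow equations}

Suppose that $D=0$, that $\hat A$ is a multiple of $I$, and that the multiplier update is $y_{i+1}=y_i+\tau g_i$. The correction $\omega_ir_i$ does not depend on the scale of $\hat A$, so we may compute it with $\hat A=I$. In terms of $\zeta_i=g-B^tx_i$, the iteration reads
\begin{equation}\label{model}
\omega_i=\frac{|f_i|^2}{\la Af_i,f_i\ra},\qquad
\zeta_{i+1}=\zeta_i-\omega_iB^tf_i,\qquad
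f_{i+1}=(I-\omega_iA)f_i+\tau B\zeta_{i+1}.
\end{equation}
This map is homogeneous of degree one. The zero initial guess gives $(f_0,\zeta_0)=(f,g)$, so every initial state is realized by some right-hand side.

Let $\nu>0$ be small, and take
\begin{equation}\label{blocks}
\tau=\nu^2,\qquad A=\diag(\nu\Gamma,\,1,\,M),\qquad
B=\begin{pmatrix}L\\d^t\\N\end{pmatrix}.
\end{equation}
Here $\Gamma$ is positive and diagonal, and $M$ is diagonal with entries $1/4$ and $3/4$. We split the residual accordingly as $f_i=(U,h,q)$, and introduce $Z$ and $\phi$ by
\[
Z=\nu\zeta_i,\qquad h=|U|\tan\Bigl(\frac\pi4+\frac\phi2\Bigr).
\]
Note that $2\le w(\phi)\le3$ for $|\phi|\le1/2$. Two steps of \eqref{model} turn out to be one Euler step for the system
\begin{equation}\label{slow}
U'=LZ-w\Gamma U,\qquad Z'=-wL^tU,\qquad \phi'=\frac{\la d,Z\ra}{|U|}.
\end{equation}

\begin{lem}\label{lem:slow}
Let $\Gamma,L,d,N$ range over a bounded set, and let $(U,Z,\phi)$ range over a compact subset of $\{U\ne0,\ |\phi|<1/2\}$. There is $R>0$ such that the following holds uniformly for small $\nu$ and $|q|\le R\nu$. One step of \eqref{model} changes $U$ and $Z$ by $O(\nu)$. Two steps change $(U,Z,\phi)$ by $2\nu$ times the right-hand side of \eqref{slow}, up to $O(\nu^2)$, and leave $|q|\le\frac34R\nu$.
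\end{lem}

\begin{proof}
Superscripts $+$ and $++$ denote the values after one and two steps. The constants in $O(\cdot)$ may depend on $R$. With $\rho=h/|U|$ we have $\omega=1+\rho^{-2}+O(\nu)$.

Write $(\tilde U,\tilde h,\tilde q)=(I-\omega A)(U,h,q)$. By the line search, this vector is orthogonal to $(U,h,q)$. The angle between $U$ and $\tilde U=U-\nu\omega\Gamma U$ is $O(\nu)$, and $\la q,\tilde q\ra=O(\nu^2)$. Hence $h\tilde h=-|U||\tilde U|+O(\nu^2)$, that is,
\[
\tilde h/|\tilde U|=-\rho^{-1}+O(\nu^2).
\]
Next $Z^+=Z+O(\nu)$, so that
\[
U^+=\tilde U+\nu LZ+O(\nu^2),\qquad h^+=\tilde h+\nu\la d,Z\ra+O(\nu^2).
\]
With $\chi=\la U,LZ\ra/|U|^2$ and $\xi=\la d,Z\ra/|U|$, this gives
\[
\rho^+=-\rho^{-1}(1-\nu\chi)+\nu\xi+O(\nu^2).
\]
The computation does not use the sign of $\rho$, and $\chi,\xi$ change by $O(\nu)$ in one step. We may therefore repeat it. The terms with $\chi$ cancel, and
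\[
\rho^{++}=\rho+\nu\xi(1+\rho^2)+O(\nu^2).
\]
Since $\phi=2\arctan\rho-\pi/2$, we obtain $\phi^{++}=\phi+2\nu\xi+O(\nu^2)$.

The second step length is $\omega^+=1+\rho^2+O(\nu)$, and $(\rho+\rho^{-1})^2=2w$. Thus
\[
\omega+\omega^+=2w+O(\nu),\qquad \omega\omega^+=2w+O(\nu),\qquad
\omega h+\omega^+h^+=O(\nu).
\]
Substitution in \eqref{model} yields
\begin{align*}
U^{++}&=U+2\nu(LZ-w\Gamma U)+O(\nu^2),\\
Z^{++}&=Z-2\nu wL^tU+O(\nu^2),\\
q^{++}&=(1-\tfrac38w)q+\nu\bigl(2I-(1+\rho^2)M\bigr)NZ+O(\nu^2).
\end{align*}
In the last line we used $M-M^2=\frac3{16}I$. We have $|1-\frac38w|\le\frac14$. It remains to take for $R/4$ a positive upper bound of $|(2I-(1+\rho^2)M)NZ|$.
\end{proof}

\section{Divergence analysis}

We now choose the blocks so that \eqref{slow} has an open set of growing solutions. Let $U=(u,v,p)\in\mathbb R\times\mathbb R\times\mathbb R^2$ and $Z=(z,z_2)\in\mathbb R^2$, and set
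\begin{equation}\label{choice}
\Gamma=\diag(\eps,a,\gamma,\gamma),\qquad
L=\begin{pmatrix}l_1^t\\l_2^t\\\eps^2P\end{pmatrix},\qquad
d=\Bigl(\frac1{4\log a},\,-\frac{ab}\eps\Bigr)^t,
\end{equation}
where $l_1=(1,0)^t$ and $l_2=(1,\eps)^t$. The constants will be fixed in the order $b$ (small), $a$ (large), $\eps$ (small). The number $\gamma\in(0,\eps^5]$ and the symmetric $2\times2$ matrix $P$ with $|P|\le2$ are arbitrary for now. The components $p$ and $q$ play no part in the resonance. They will serve to make the Schur complement preconditioner exact.

Replace $z_2$ by the variable $\sigma$ defined through
\[
z_2=-\frac{\eps}{ab}\bigl(\sigma+b(u-v)\bigr).
\]
Then \eqref{slow} becomes
\begin{equation}\label{full}
\begin{aligned}
u'&=z-\eps wu, & \sigma'&=\eps b\bigl(aw(Pp)_2+wu+z_2\bigr),\\
v'&=z-awv+\eps z_2, & p'&=\eps^2PZ-\gamma wp,\\
z'&=-w(u+v)-\eps^2w(Pp)_1,\quad & \phi'&=\frac{z/(4\log a)+b(u-v)+\sigma}{|U|}.
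\end{aligned}
\end{equation}
In these variables the system also makes sense for $\eps=\gamma=0$, and then $\sigma$ and $p$ are constant. If both are zero, we are left with
\begin{equation}\label{core}
u'=z,\qquad v'=z-awv,\qquad z'=-w(u+v),\qquad
\phi'=\frac{z/(4\log a)+b(u-v)}{\sqrt{u^2+v^2}}.
\end{equation}
For large $a$ the component $v$ is small, and $u$ oscillates with stiffness $w$. The next two lemmas show that $w$ rises while $u$ is away from zero, which adds energy, and falls back while $u$ crosses zero, which costs almost none.

\begin{lem}\label{lem:swing}
There are $b\in(0,1/32]$ and a compact interval $J\subset[-1/8,1/8]$ with the following property. For $\psi\in J$, let $T(\psi)$ be the first positive zero of the solution of
\begin{equation}\label{swing}
\bar u''+w\bigl(\psi+\tfrac14+bt\bigr)\bar u=0,\qquad \bar u(0)=0,\quad \bar u'(0)=1.
\end{equation}
Then $\pi/\sqrt3\le T(\psi)\le\pi/\sqrt2$, $\ \bar u'(T(\psi))<-1$, and $-\psi-bT(\psi)$ lies in the interior of $J$.
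\end{lem}

\begin{proof}
Let $|\psi|\le1/8$, $0\le b\le1/32$ and $0\le t\le3$. The argument of $w$ lies in $[1/8,1/2)$, so Sturm comparison gives the bounds on $T$. For $b>0$ the coefficient in \eqref{swing} increases strictly with $t$. Hence so does $\bar u'^2+w\bar u^2$, and $\bar u'(T)<-1$.

The zero $T$ is simple, so it is smooth in $(\psi,b)$. For $b=0$ it equals $\pi\cos(\psi+\frac14)/\sqrt2$, which has a negative derivative on $[-1/8,1/8]$. Fix $b>0$ so small that the map $\psi\mapsto-\psi-bT(\psi)$ has its derivative in $(-1,0)$ on this interval. By the intermediate value theorem, the map has a fixed point $\psi_*\in[-2b,0]$. Take $J=[\psi_*-\frac1{16},\psi_*+\frac1{16}]$.
\end{proof}

\begin{lem}\label{lem:half}
Let $a$ be sufficiently large, and let a solution of \eqref{core} start with
\begin{equation}\label{start}
u=0,\qquad z=1,\qquad \tfrac14\le av\le1,\qquad \phi\in J.
\end{equation}
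Then $u$ has a first positive zero $T_a\in(1,5/2)$. On $[0,T_a]$ we have $|\phi|<1/2$, $(u,v)\ne0$ and $(z,u-v)\ne0$. At $t=T_a$,
\[
z<-1,\qquad \tfrac14<av/z<1,\qquad -\phi\in\operatorname{int}J .
\]
\end{lem}

\begin{proof}
Take any sequence $a\to\infty$ with initial data \eqref{start}. It suffices to prove the conclusions along a subsequence, so we may assume $\phi(0)\to\psi\in J$. We modify $w$ smoothly for $|\phi|>1/2$ so that $2\le w\le3$ everywhere; the modification will turn out to be inactive. Below, $c\le1\le c'$ are positive constants independent of $a$.

\emph{Step 1: the linear equations.} Let $T_a$ be the first positive zero of $u$, or $3$ if there is none before time $3$. The solution exists on $[0,T_a)$, since $(u,v)\ne0$ there. Put $w_a(t)=w(\phi(t))$ for $t<T_a$ and $w_a(t)=2$ afterwards. Extend $(u,v,z)$ to $[0,3]$ by the three linear equations in \eqref{core}, with coefficient $w_a$.

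The term containing $a$ decreases $u^2+v^2+z^2$. So $u,v,z$ are bounded uniformly in $a$, by Gronwall's inequality. The formula
\begin{equation}\label{vformula}
v(t)=v(0)\,e^{-a\int_0^tw_a}+\int_0^te^{-a\int_s^tw_a}z(s)\,ds
\end{equation}
then shows that $|v|\le c'/a$. Along a subsequence, $w_a$ converges weak-$*$ in $L^\infty(0,3)$ to some $w_\infty$ with values in $[2,3]$. Likewise $u$ converges in $C^1[0,3]$ to the solution of
\[
u_\infty''+w_\infty u_\infty=0,\qquad u_\infty(0)=0,\quad u_\infty'(0)=1 .
\]
The first positive zero $T_\infty$ of $u_\infty$ is simple and lies in $[\pi/\sqrt3,\pi/\sqrt2]$. Therefore $T_a\to T_\infty$. Since $(u_\infty',u_\infty)$ never vanishes, $(z,u-v)\ne0$ for large $a$.

\emph{Step 2: the two ends of the interval.} There is $t_0>0$ such that, for large $a$, we have $z\ge c$ on $[0,t_0]$, $z\le-c$ on $[T_a-2t_0,T_a]$, and $u\ge c$ on $[t_0,T_a-t_0]$. After decreasing $c$, formula \eqref{vformula} and the bound $av(0)\ge1/4$ give
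\begin{equation}\label{vends}
c\le a|v|\le c'\qquad\text{on }[0,t_0]\cup[T_a-t_0,T_a].
\end{equation}
In particular $(u,v)\ne0$ on $[0,T_a]$, and $\phi$ extends to $T_a$. As $z$ is Lipschitz uniformly in $a$, \eqref{vformula} also gives
\[
\tfrac13-o(1)\le av(T_a)/z(T_a)\le\tfrac12+o(1).
\]

\emph{Step 3: the angle.} On each end interval $u$ is monotone and $z\,dt=du$. By \eqref{vends}, the integral over such an interval of
\[
\left|\frac z{\sqrt{u^2+v^2}}-\frac z{\sqrt{u^2+a^{-2}}}\right|
\]
is at most
\[
\int_0^\infty\left(\frac1{\sqrt{u^2+(c/a)^2}}-\frac1{\sqrt{u^2+(c'/a)^2}}\right)du=\log\frac{c'}c .
\]
On the middle interval both terms are bounded. Hence, uniformly on $[0,T_a]$,
\[
\int_0^t\frac{z\,ds}{\sqrt{u^2+v^2}}=\arsinh(au(t))+O(1).
\]
The quotient $(u-v)/\sqrt{u^2+v^2}$ is bounded and tends to $1$ pointwise on $(0,T_\infty)$. We conclude that, uniformly on $[0,T_a]$,
\begin{equation}\label{phiformula}
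\phi(t)=\psi+bt+\frac{\arsinh(au(t))}{4\log a}+o(1).
\end{equation}
The third term lies between $0$ and $\frac14+o(1)$. Thus $|\phi|\le\frac{15}{32}+o(1)<\frac12$, and the modification of $w$ is inactive.

For each $t\in(0,T_\infty)$ the third term tends to $1/4$. So $w_\infty(t)=w(\psi+\frac14+bt)$ almost everywhere on this interval, which identifies $u_\infty$ with $\bar u$ there and $T_\infty$ with $T(\psi)$. At $t=T_a$ the third term is zero. Consequently
\[
z(T_a)\to\bar u'(T(\psi)),\qquad \phi(T_a)\to\psi+bT(\psi),
\]
and Lemma~\ref{lem:swing} completes the proof.
\end{proof}

We fix such an $a\ge2$. The \emph{normalization} of a state with $z>0$ is obtained by dividing all its components except $\phi$ by $z$. For $\eta>0$ let
\[
K=\bigl\{(u,v,z,\sigma,p,\phi):\ z=1,\ \ |u|,|\sigma|,|p|\le\eta,\ \ \tfrac14\le av\le1,\ \ \phi\in J\bigr\}.
\]
Its interior is taken in the hyperplane $z=1$.

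\begin{lem}\label{lem:trap}
There are $\eta,\eps\in(0,1)$, a number $G>1$, a compact set $K'\subset\operatorname{int}K$, and a compact set $\Omega\subset\{U\ne0,\ Z\ne0,\ |\phi|<1/2\}$ with the following property. For all $\gamma\in(0,\eps^5]$ and $|P|\le2$, each solution of \eqref{full} that starts in $K$ stays in $\Omega$ up to some time $t_*\in[1,5]$. At that time $z\ge G$, and the normalized state lies in $K'$.
\end{lem}

\begin{proof}
System \eqref{core} is invariant under positive scaling of $(u,v,z)$, and under a change of sign of all four variables. So Lemma~\ref{lem:half} can be applied twice. A solution starting from \eqref{start} returns to $u=0$ at a time in $(2,5)$ with $z>1$. Its normalized $(av,\phi)$ then lies in the interior of $[\frac14,1]\times J$. The crossings of $u=0$ are transversal and the set \eqref{start} is compact. Hence all these strict conditions hold with uniform margins.

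Now consider \eqref{full} with $\eps=\gamma=0$. A point of $K$ is within $O(\eta)$ of a point \eqref{start} with $\sigma=0$ and $p=0$. By continuous dependence and transversality, its trajectory returns to $u=0$ within $O(\eta)$ of the return just described. For small $\eta$ we retain $z\ge G_1>1$ and uniform margins for $av/z$ and $\phi$. As $\sigma$ and $p$ are constant, their normalized values have size at most $\eta/G_1$. So the normalized return lies in a compact subset of $\operatorname{int}K$. Along the way, $U$ and $(z,\sigma+b(u-v))$ stay away from zero, and $|\phi|$ stays away from $1/2$. Fix this $\eta$.

Near these trajectories, the vector field of \eqref{full} differs by $O(\eps)$ from the one with $\eps=\gamma=0$, uniformly in $\gamma$ and $P$. For sufficiently small $\eps$ the conclusions persist at the same times, with smaller margins. For $\eps>0$, the condition $(z,\sigma+b(u-v))\ne0$ is the condition $Z\ne0$.
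\end{proof}

From now on $b,a,\eta,\eps$ are fixed absolute constants. We return to the iteration.

\begin{lem}\label{lem:example}
There are absolute constants $c_1,c_2,c_3,\tau_*>0$ with the following property. Let
\begin{equation}\label{range}
0<\tau\le\tau_*,\qquad 0<\lambda\le c_3\sqrt\tau .
\end{equation}
Then there are a diagonal matrix $A\in\mathbb R^{9\times9}$ with extreme eigenvalues $\lambda$ and $1$, and a matrix $B\in\mathbb R^{9\times2}$, such that
\begin{equation}\label{moments}
B^tB=2c_1I,\qquad B^tAB=c_1I,\qquad B^tA^{-1}B=\frac{c_2}\lambda I,
\end{equation}
and such that \eqref{model} diverges exponentially from a nonempty open set of initial states.
\end{lem}

\begin{proof}
Put $c_3=\eps^5$, $c_2=3\eps^4$, $\nu=\sqrt\tau$ and $\gamma=\lambda/\nu\le\eps^5$. Use \eqref{blocks} and \eqref{choice} with
\[
M=\diag(\tfrac14,\tfrac14,\tfrac34,\tfrac34),\qquad N=\begin{pmatrix}N_1\\N_2\end{pmatrix},
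\]
where $N_1,N_2$ are symmetric $2\times2$ matrices. For small $\nu$ the extreme eigenvalues of $A$ are $\lambda$ and $1$.

\emph{Choice of $P,N_1,N_2$.} The conditions \eqref{moments} are the linear equations
\begin{align*}
l_1l_1^t+l_2l_2^t+\eps^4P^2+dd^t+N_1^2+N_2^2&=2c_1I,\\
dd^t+\tfrac14N_1^2+\tfrac34N_2^2+O(\nu)&=c_1I,\\
P^2+\frac\gamma{\eps^5}\Bigl(l_1l_1^t+\frac\eps a\,l_2l_2^t\Bigr)+O(\nu)&=3I
\end{align*}
for $P^2,N_1^2,N_2^2$. Here $O(\nu)$ stands for affine expressions in these unknowns with coefficients of size $O(\nu)$. Drop those terms first. The third equation then gives $I\le P^2\le3I$. The first two determine $N_1^2-c_1I$ and $N_2^2-c_1I$, and these are bounded independently of $c_1$ and $\gamma$. Fix $c_1$ so large that $N_1^2,N_2^2\ge I$. Restoring the dropped terms moves the solution by $O(\nu)$, uniformly in $\gamma$. For small $\nu$ we can thus take positive square roots, with $|P|\le2$ and $N$ bounded.

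\emph{Growth.} Apply Lemma~\ref{lem:slow} on a compact neighbourhood of $\Omega$ inside $\{U\ne0,\ Z\ne0,\ |\phi|<1/2\}$, and let $\mathcal K=K\times\{|q|\le R\nu\}$. Start \eqref{model} in $\mathcal K$. By Lemma~\ref{lem:slow} and the discrete Gronwall inequality, the state after $2j$ steps is within $O(\nu)$ of the solution of \eqref{full} at time $2j\nu$, as long as $2j\nu\le t_*$. The same induction keeps the iterates in the chosen neighbourhood, with $|q|\le\frac34R\nu$ after each pair of steps.

If $\tau_*$ is small, Lemma~\ref{lem:trap} therefore gives the following return property.

\medskip
(R)\quad \emph{Within $5/\nu$ steps, each state in $\mathcal K$ is mapped to a state with $z\ge(1+G)/2$ whose normalization lies in a fixed compact subset of $\operatorname{int}\mathcal K$. The intermediate states lie in a fixed compact set on which $f_i\ne0$ and $\zeta_i\ne0$.}

\medskip
By homogeneity, (R) can be applied indefinitely. So the iteration diverges exponentially from every positive multiple of a state in $\mathcal K$. These multiples form a set with nonempty interior in $\mathbb R^{11}$.
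\end{proof}

\begin{thm}\label{thm:main}
There is an absolute constant $C$ such that the following holds for Algorithm 1 with constant damping $\theta_i=\theta\in(0,2]$, and for every $\kappa>1$.
\begin{enumerate}
\item[(a)] If $\theta\kappa<2$, the algorithm converges linearly for every system \eqref{saddle}, every initial guess, every $\hat S$, and every $\hat A$ with $\hat A\le A\le\kappa\hat A$.
\item[(b)] If $\theta\kappa\ge C$, there is a system with $n=9$, $m=2$, $D=0$, $\hat A\le A\le\kappa\hat A$ and $\hat S=S$ on which the algorithm, started at zero, diverges exponentially. In this system $H$ is a multiple of $S$. The divergence persists under all sufficiently small perturbations of $A,B,D,\hat A,\hat S,f,g$ and of the initial guess.
\end{enumerate}
\end{thm}

\begin{proof}
(a) From $\hat A\le A$ we get $S\le H$. Also $\hat\tau_i\ge1/\lambda_{\max}(\hat S^{-1}H)$. Apply Lemma~\ref{lem:conv} with $\delta=\alpha$ and $t=\theta$.

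(b) Put $\lambda=1/\kappa$ and $\tau=\theta\lambda/(2c_1)$. Then
\[
\tau\le\frac{\theta^2}{2c_1C}\le\frac2{c_1C},\qquad
\frac\tau{\lambda^2}=\frac{\theta\kappa}{2c_1}\ge\frac C{2c_1}.
\]
So \eqref{range} holds if $C$ is large. Take the matrices of Lemma~\ref{lem:example}, with $\hat A=\lambda I$ and $\hat S=S$. By \eqref{moments}, $S$ is a multiple of $I$ and $H=(2c_1/\lambda)I$. Hence $\tau_is_i=\theta H^{-1}g_i=\tau g_i$, and Algorithm 1 coincides with \eqref{model}. Choose $(f,g)$ so that the initial state lies in $\operatorname{int}\mathcal K$.

For perturbed data, regard one step as a map of the residual $(f_i,\ g-B^tx_i+Dy_i)$. This map is homogeneous of degree one. It is jointly continuous in the residual and in the five matrices wherever $f_i\ne0$ and $g_i\ne0$. Property (R) concerns a bounded number of steps on a compact set where this is the case. It therefore persists under small perturbations, with a slightly smaller growth factor. The perturbed initial residual is still a positive multiple of a state in $\mathcal K$.
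\end{proof}

\begin{rem}
We have not computed $C$, and the successive limits in the proof make it very large. The theorem gives the order of the critical damping, not its exact value. It is a worst-case statement, so it does not conflict with the experiments in \cite{IXZ}.
\end{rem}

{\bf The best attainable convergence rate.} Consider the class of all problems with $D=0$, $\hat S=H$ and $\hat A\le A\le\kappa\hat A$. Let $\varrho(\theta,\kappa)$ be the supremum of $\limsup_i(|e_i^x|+|e_i^y|)^{1/i}$ over this class and over all initial guesses, for Algorithm 1 with constant damping $\theta$.

\begin{cor}\label{cor:rate}
For every $\kappa>1$,
\[
1-\frac C{\kappa^2}\le\inf_{\theta>0}\varrho(\theta,\kappa)\le1-\frac1{24\kappa^2}.
\]
On the same class, the iteration with the fixed parameters $\omega_i=1/\kappa$ and $\tau_i=\kappa$ has spectral radius at most $\sqrt{1-1/\kappa}$.
\end{cor}

\begin{proof}
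Algorithm 1 does not depend on the scale of $\hat S$, so Theorem~\ref{thm:main} gives $\varrho>1$ for $C/\kappa\le\theta\le2$. On the scalar system with $\hat A=B=1$, each step multiplies $e_i^y$ by $1-\theta/A$. Taking $A=1$ gives $\varrho>1$ for $\theta>2$. Taking $A=\kappa$ gives $\varrho\ge1-C/\kappa^2$ for $\theta<C/\kappa$.

For the upper bound take $\theta=t=1/\kappa$ and $\delta=\alpha$, so that $(1+\alpha)t=1-\alpha$. Put $X=\sqrt{\alpha(1-\alpha^2)}\,F_i$ and $Y=\sqrt{(1+\alpha)W_i}$. Then \eqref{energy} gives
\[
V_{i+1}-V_i\le-X^2+\sqrt2XY-Y^2\le-\tfrac14(X^2+Y^2).
\]
We have $1-\alpha^2\ge1/\kappa$, and $H\le\kappa S$ implies $W_i\ge\kappa^{-2}|g_i|_{S^{-1}}^2$. By \eqref{Vbound}, $X^2+Y^2\ge V_i/(3\kappa^2)$. So $V_{i+1}\le(1-1/(12\kappa^2))V_i$, and taking square roots proves the upper bound.

The last assertion is of a known type (compare \cite{Notay,Zul}), and we verify it directly. After changes of variables, $\hat A=I$ and $B^tB=I$. An eigenvalue $\mu$ of the error map differs from $1$. The $x$-component $e$ of its eigenvector is nonzero and satisfies
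\[
(1-\mu)^2e-(1-\mu)\kappa^{-1}Ae+\mu BB^te=0 .
\]
Taking the inner product with $e$ gives $\mu^2-(2-a_1-a_2)\mu+1-a_1=0$, with $a_1\in[1/\kappa,1]$ and $a_2\in[0,1]$. If $\mu$ is not real, then $|\mu|^2=1-a_1\le1-1/\kappa$. If it is real, then $0\le\mu<1$. Suppose that $\mu>1-1/\kappa$. Then $A_\mu=\kappa^{-1}A-(1-\mu)I$ satisfies $0<A_\mu\le\mu I$, and $(1-\mu)e=\mu A_\mu^{-1}BB^te$. Thus $B^te\ne0$ is an eigenvector of $\mu B^tA_\mu^{-1}B\ge I$ with eigenvalue $1-\mu<1$, which is impossible.
\end{proof}

\section{Unscaled preconditioners}

The variable damping $\theta_i=(1-\sqrt{1-\omega_i})/2$ does not involve $\kappa$, but it relies on $\hat A\le A$. We show that no other formula of this kind can dispense with the scaling. A short periodic orbit suffices here.

\begin{lem}\label{lem:cycle}
Let $\lambda,\omega,\tau',\tau''>0$ satisfy $\omega\lambda<1$ and $\omega\tau'<1$, and define $\Lambda>1/\omega$ by
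\[
\tau'(\omega\Lambda-1)=\tau''(1-\omega\tau').
\]
Let $A=\diag(\lambda,\Lambda)$, and let $B\in\mathbb R^2$ be a unit vector with $B^tAB=1/\omega$. Start \eqref{model} at $(f_0,\zeta_0)=(\tau'B,1)$, using $\tau''$ in the first step and $\tau'$ in the second. Then $\omega_0=\omega$, $\omega_1=1/\lambda$, and
\[
(f_2,\zeta_2)=\mu\,(f_0,\zeta_0),\qquad \mu=(1-\omega\tau')(1-\tau''/\lambda).
\]
\end{lem}

\begin{proof}
Such a $B$ exists because $\lambda<1/\omega<\Lambda$. The first step gives $\omega_0=\omega$, $\zeta_1=1-\omega\tau'$, and
\[
f_1=\tau'(I-\omega A)B+\tau''\zeta_1B=\tau'\omega(\Lambda I-A)B .
\]
The first expression shows that $B^tf_1=\tau''\zeta_1\ne0$. The second shows that $Af_1=\lambda f_1$. Hence $\omega_1=1/\lambda$, $\zeta_2=\zeta_1(1-\tau''/\lambda)$ and $f_2=\tau'\zeta_2B$.
\end{proof}

\begin{thm}\label{thm:rule}
Let $\Phi:(0,\infty)^2\to(0,\infty)$ be any function, and use $\tau_i=\Phi(\omega_i,\hat\tau_i)$ in Algorithm 1. There is a system with $n\le2$, $m=1$, $D=0$, $\hat A=I$ and $\hat S=H$ on which the algorithm, started at zero, diverges exponentially. This system need not satisfy $\hat A\le A$.
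\end{thm}

\begin{proof}
We use only unit vectors $B$, so that $H=\hat S=\hat\tau_i=1$. Suppose first that $\omega\,\Phi(\omega,1)>2$ for some $\omega$. Take $A=1/\omega$, $B=1$ and $(f,g)=(1,0)$. Then $\zeta_1\ne0$, and $\zeta_{i+1}=(1-\omega\,\Phi(\omega,1))\zeta_i$ for $i\ge1$.

Otherwise $\Phi(1/\lambda,1)\le2\lambda$ for all $\lambda>0$. Apply Lemma~\ref{lem:cycle} with $\omega=1$, $\tau''=\Phi(1,1)$, $\tau'=\Phi(1/\lambda,1)$ and $\lambda=\frac14\min\{1,\tau''\}$. These multiplier steps are exactly those prescribed by $\Phi$, and $|\mu|\ge3/2$. By homogeneity the two steps repeat forever.
\end{proof}

\section{Nonlinear preconditioners}

We now replace the line search by $k$ PCG steps.

\medskip
\noindent{\bf Algorithm 2} (truncated PCG as inner solver). With $f_i,g_i,s_i$ as in Algorithm 1, set
\[
x_{i+1}=x_i+\Psi_k(f_i),\qquad y_{i+1}=y_i+\tau_is_i,
\]
where either
\begin{equation}\label{fixed}
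\tau_i=\theta,\qquad\text{with $\hat S$ scaled so that }S\le\hat S,
\end{equation}
or
\begin{equation}\label{self}
\tau_i=\theta\,\frac{\la g_i,s_i\ra}{\la\Psi_k(Bs_i),Bs_i\ra+\la Ds_i,s_i\ra}.
\end{equation}
The choice \eqref{fixed} is the nonlinear inexact Uzawa method of \cite{BPV} with a damped step. The choice \eqref{self} is \cite[Algorithm 2]{IXZ} with PCG as the nonlinear preconditioner (see also \cite{HZ02}); the parameter $\omega_i$ of that algorithm equals $1$ by Galerkin orthogonality. With \eqref{self}, the iteration does not depend on the scale of $\hat A$ or of $\hat S$.

Every example for $k=1$ can be transferred exactly to general $k$. The device is the composition of orthogonal polynomials with a Chebyshev polynomial; see \cite{GVA}.

\begin{lem}\label{lem:lift}
Let $A\in\mathbb R^{n\times n}$ be diagonal with entries in $[\lambda,1]$, where $\lambda>0$, and let $k\ge1$. There are a diagonal matrix $\mathbf A\in\mathbb R^{kn\times kn}$ with entries in $[\lambda/k^2,1]$ and an isometry $E:\mathbb R^n\to\mathbb R^{kn}$ such that $E^t\mathbf A^{-1}E=kA^{-1}$ and
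\begin{equation}\label{lift}
E\xi-\mathbf A\Psi_k(E\xi)=E(\xi-\omega A\xi),\qquad E^t\Psi_k(E\xi)=k\omega\xi
\end{equation}
for all $\xi\ne0$. Here $\omega=|\xi|^2/\la A\xi,\xi\ra$, and $\Psi_k$ refers to $\mathbf A$ with the identity as preconditioner.
\end{lem}

\begin{proof}
Write the entries of $A$ as $\sin^2(\varphi_j/2)$ with $0<\varphi_j\le\pi$. Let $E=k^{-1/2}(I,\dots,I)^t$, and let $\mathbf A$ consist of the $k$ diagonal blocks
\[
\diag\Bigl(\sin^2\frac{\varphi_j+2\pi l}{2k}\Bigr)_{j=1}^n,\qquad l=0,\dots,k-1 .
\]
Each entry is at least $\sin^2(\varphi_j/2k)\ge k^{-2}\sin^2(\varphi_j/2)\ge\lambda/k^2$.

The polynomial $Q(t)=\frac12(1-T_k(1-2t))$ satisfies $Q(\sin^2\frac\vartheta2)=\sin^2\frac{k\vartheta}2$. Hence $Q(\mathbf A)E=EA$. Averaging over $k$ equally spaced angles is exact for trigonometric polynomials of degree less than $k$. So for every polynomial $\Pi$ of degree less than $k$,
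\begin{equation}\label{mean}
E^t\Pi(\mathbf A)E=\bar\Pi\,I,\qquad \bar\Pi=\frac1{2\pi}\int_0^{2\pi}\Pi\bigl(\sin^2\tfrac\vartheta2\bigr)\,d\vartheta .
\end{equation}
For $Q_1(t)=Q(t)/t$ we have $Q_1(\sin^2\frac\vartheta2)=\bigl|\sum_{l=0}^{k-1}e^{\mathrm il\vartheta}\bigr|^2$, so $\bar Q_1=k$.

The vector $\omega Q_1(\mathbf A)E\xi$ lies in the $k$th Krylov space of $E\xi$, and its residual is $E(\xi-\omega A\xi)$. By \eqref{mean}, the inner product of this residual with $\Pi(\mathbf A)E\xi$ is $\bar\Pi\la\xi-\omega A\xi,\xi\ra=0$. This Galerkin condition characterizes the conjugate gradient iterate. So $\Psi_k(E\xi)=\omega Q_1(\mathbf A)E\xi$, and \eqref{lift} follows. Finally $\mathbf A^{-1}E=Q_1(\mathbf A)EA^{-1}$, which gives $E^t\mathbf A^{-1}E=kA^{-1}$.
\end{proof}

\begin{thm}\label{thm:pcg}
There is an absolute constant $C$ such that the following holds for all $k\ge1$ and $\kappa>1$, on the class of problems \eqref{saddle} with $\cond(\hat A^{-1}A)\le\kappa$.
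\begin{enumerate}
\item[(a)] Let $0<\theta\le1$. Algorithm 2 with \eqref{fixed} converges linearly on every problem in the class if $\theta\kappa\le k^2$. It diverges exponentially on some problem in the class if $\theta\kappa\ge Ck^2$.
\item[(b)] Let $0<\theta\le1/2$. Algorithm 2 with \eqref{self} converges linearly on every problem in the class if $\sqrt\theta\,\kappa\le k^2$. It diverges exponentially on some problem in the class if $\sqrt\theta\,\kappa\ge Ck^2$.
\end{enumerate}
The divergent problems have $n\le9k$, $m\le2$, $D=0$, $\hat A=I$ and zero initial guess, and $\hat S=S$ is a multiple of $I$.
\end{thm}

\begin{proof}
\emph{Convergence.} We use Lemma~\ref{lem:conv} with $\delta$ from \eqref{delta}. In (a) we may take $t=\theta$, and the hypotheses give $\theta(\kappa-1+k^2)<2k^2$.

In (b), Galerkin orthogonality gives
\[
(1-\delta^2)|\xi|_{A^{-1}}^2\le\la\Psi_k(\xi),\xi\ra\le|\xi|_{A^{-1}}^2 .
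\]
So $\tau_i$ is bounded below, and we may take $t=\theta/(1-\delta^2)$. The condition of the lemma becomes $\theta<2(1-\delta)^2$. It holds because
\[
1-\delta>\frac{2k^2}{\kappa+2k^2}\ge\frac{2\sqrt\theta}{1+2\sqrt\theta}
\qquad\text{and}\qquad (1+2\sqrt\theta)^2<8 .
\]

\emph{Divergence.} Put $\lambda=k^2/\kappa$. We first find divergent examples for one inner step, with $A$ diagonal and with spectrum in $[\lambda,1]$.

For (a), use Lemma~\ref{lem:example} with $\tau=\theta\lambda/c_2$, so that $\theta S^{-1}=\tau I$. As $\theta/\lambda\ge C$, condition \eqref{range} is checked as in Theorem~\ref{thm:main}.

For (b), the identities \eqref{moments} give $\la\Psi_1(Bs),Bs\ra=4c_1|s|^2$ for all $s$. So \eqref{self} reduces to \eqref{model} with $\tau=\theta/(4c_1)$. Let $\theta_*=4c_1\tau_*$. If $\theta\le\theta_*$, then \eqref{range} follows from $\lambda\le\sqrt\theta/C$ when $C$ is large.

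If $\theta_*<\theta\le1/2$, use Lemma~\ref{lem:cycle} instead, with smallest eigenvalue $\theta/8$, $\omega=2$ and $\tau'=\tau''=\theta/2$. These steps agree with \eqref{self}. We get $\Lambda=1-\theta/2$ and $\mu=-3(1-\theta)\le-3/2$. The spectrum lies in $[\lambda,1]$ provided $C\ge8/\sqrt{\theta_*}$.

In each case, replace $(A,B,f,g)$ by $(\mathbf A,EB,Ef,kg)$, using Lemma~\ref{lem:lift}. The condition number is at most $k^2/\lambda=\kappa$. The Schur complement is multiplied by $k$. By \eqref{lift}, so is the denominator of \eqref{self} as a function of $s_i$. An induction using \eqref{lift} now shows that Algorithm 2 with $k$ inner steps produces the residuals $Ef_i$ and $kg_i$ and the same multipliers $y_i$. It therefore diverges at the same rate.
\end{proof}

\begin{rem}
Stability of the divergence under perturbations of the data is asserted only in Theorem~\ref{thm:main}. The examples of Theorems~\ref{thm:rule} and~\ref{thm:pcg} may depend on special right-hand sides.
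\end{rem}

\section{An application}

Consider the quadratic program
\[
\min_x\ \tfrac12\la A_0x,x\ra-\la c,x\ra\quad\text{subject to}\quad B^tx=g,
\]
where $A_0$ is spd and $B$ has full column rank. For a penalty parameter $\beta>0$, the augmented Lagrangian has the Hessian $A=A_0+\beta BB^t$. The damped method of multipliers performs $k$ conjugate gradient steps on the augmented Lagrangian, starting from $x_i$, and then sets
\[
y_{i+1}=y_i+\theta\beta\,(B^tx_{i+1}-g),\qquad 0<\theta\le1 .
\]

\begin{cor}
If $\theta\kappa\le k^2$, this method converges linearly for all such programs and penalties with $\cond(A)\le\kappa$. If $\theta\kappa\ge2Ck^2$, with $C$ as in Theorem~\ref{thm:pcg}, it diverges exponentially for one of them.
\end{cor}

\begin{proof}
The method is Algorithm 2 with $f=c+\beta Bg$, $\hat A=I$, $\hat S=\beta^{-1}I$ and $\tau_i=\theta$. Since $\beta BB^t\le A$, we have $S\le\hat S$, and Theorem~\ref{thm:pcg}(a) gives convergence.

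For divergence, take the example of Theorem~\ref{thm:pcg}(a) with damping $\theta/2$, and define $\beta$ by $S=(2\beta)^{-1}I$. Then $\beta BB^t\le A/2$, so $A_0=A-\beta BB^t$ is spd. With $c=f-\beta Bg$ the two iterations coincide, because $(\theta/2)S^{-1}=\theta\beta I$.
\end{proof}

Thus, for a fixed number of inner steps, no constant damping of the multiplier is safe independently of the conditioning.

\end{document}
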